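# Average-Case Hardness of the Most Probable Labeling Problem in a Fixed HMM Topology with Arbitrary Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brejová, Brown, and Vinař [3] showed that finding the most probable labeling of a sequence is NP-hard for a fixed hidden Markov model (HMM). Their reduction chooses both the probabilities and the input sequence. We remove both choices. We construct one topology, that is, one pattern of zero transition and emission probabilities, in which exact decoding of the model's own output is hard on average. An efficient decoder for any rational choice of the nonzero probabilities would solve every NP problem on average, under every efficiently samplable distribution. Moreover, if one-way functions secure against polynomial-size circuits exist, there is a topology in which polynomial-size decoders succeed with negligible probability, whatever the nonzero probabilities are. Both topologies use two labels and two symbols.

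## 1 Introduction

We show that the most probable labeling can be hard to compute on the sequences that an HMM itself generates, and that the topology alone can force this. Earlier hardness proofs use specially built sequences and specially chosen probabilities. They leave open the possibility that a trained model can always be decoded efficiently on typical data. We rule out this possibility under standard complexity assumptions.

An HMM begins in a start state. In each step it emits a symbol and moves to another state. We run it for a prescribed number $n$ of steps, with no final state. The *topology* specifies the states, their labels, and which transitions and emissions are allowed. A *parameterization* $\theta$ assigns positive probabilities to all allowed transitions and emissions. In sequence annotation, the topology is designed by hand, while the parameterization comes from training.

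The probability $\Pr(x,\lambda)$ of a sequence $x$ and a labeling $\lambda$ is a sum over all state paths labeled $\lambda$. A *most probable labeling* of $x$ maximizes this sum, and *decoding* will always mean finding one exactly. Heuristics such as the Viterbi algorithm and the 1-best algorithm [9] need not return it.

Decoding is NP-hard when the model is part of the input [12] (see also [5]). Brejová, Brown, and Vinař [3, 4] observed that applications use a fixed model, and proved NP-hardness for a specific HMM. Related decoding criteria are NP-hard as well [13]. Their observation can be taken further. Applications do not let an adversary set the probabilities, and the sequences are supposed to resemble the output of the model. Indeed, the experiments in [3] use sampled sequences.

There is a good reason to expect this case to be easy. De Campos [6] gave a fully polynomial approximation scheme that applies to every fixed HMM, and an exact algorithm that is fast in experiments. A hard instance must therefore contain labelings whose probabilities are tied to better than inverse polynomial precision. One would expect arbitrary probabilities and random sequences to destroy such ties.

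Known average-case results do not decide the question. NP-complete problems can be made hard on average by designing a suitable input distribution [10, 11], but here the distribution must come from the finite-state model being decoded. Hardness results for predicting HMM output [17] concern unknown models of growing size. To our knowledge, no average-case lower bound was known for decoding a fixed HMM on its own output.

Our main result (Theorem 3) constructs a topology from any NP search problem. Under every parameterization, a uniformly random instance can be planted in a sample from the model, with an exponentially small change in its distribution. Except with exponentially small probability, every most probable labeling then reveals a witness if one exists. Corollaries 1 and 2 give the two statements in the abstract.

The topology contains two alternative submodels. A *controller* generates almost all of a typical sequence, and gives exactly the same probability to exponentially many labelings. (Exponentially many optimal paths also occur in simple HMMs [1].) A *calculator* breaks these ties. Its probabilities are unknown, but on labelings allowed by the controller it multiplies prescribed integer matrices exactly, up to scaling. Section 2 constructs the matrices, Section 3 shows how to multiply them, and Section 4 assembles the HMM.

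## 2 Encoding Search Problems in Token Strings

We first encode a search problem in products of integer matrices. An *NP relation* is a polynomial-time predicate $R(a,w)$ that holds only if $|w|$ is polynomially bounded in $|a|$. If it holds, $w$ is a *witness* for the *instance* $a$.

**Token Strings.** We use four *tokens*. The *data tokens* $D_0,D_1$ have duration 1, and the *spacers* $S_2,S_3$ have durations 2 and 3. Cut a token string after every second data token, and call the complete pieces *groups*.

**Definition 1 (Active groups and variants).** *A group is* active *if it equals $S_2S_3D_iD_{1-i}$ or $S_3S_2D_iD_{1-i}$. Its* data bit *is $i$. Its* choice bit *is 0 in the first case and 1 in the second. Two token strings are* variants *if they differ only in choice bits.*

The *outline* of a token string is obtained by replacing each $S_i$ with $i$ blanks. Five consecutive blanks between data tokens, or at the start, can come only from $S_2S_3$ or $S_3S_2$. Hence the outline determines which groups are active and what their data bits are. It does not determine the choice bits.

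**Theorem 1.** *For every NP relation $R$, there are a constant $c$ and nonnegative integer $d\times d$ matrices $N_\sigma$ without zero rows, one for each token $\sigma$, with the following property. For each $m\ge1$ there are*

- *an integer $e_m\le(m+2)^{c/2}$,*
- *an instance $a_m(\tau)$, formed by the data bits of $m$ specified groups among the first $e_m$ active groups of a token string $\tau$, and*
- *an answer $w_m(\tau)$, determined by the first $e_m$ choice bits,*

*all computable in polynomial time. Suppose that the $e_m$-th active group of $\tau$ ends within its first $|\tau|/2$ tokens, that $a_m(\tau)$ has a witness, and that $w_m(\tau)$ is not one. Then $\tau$ has a variant $\tau^*$ such that*

$$(1,0,\dots,0)\,(N_{\tau^*}-N_\tau)$$

*is nonnegative and nonzero. Here $N_\tau$ is the product of the matrices along $\tau$.*

*Proof.* We check a Cook–Levin tableau by representing strings as numbers, as in Paterson [15]. We then remove negative entries by the method of Turakainen [19]. Enforcing equalities by a quadratic objective is also the method of [3].

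*Goal of the Construction.* The choice bits will spell out computations of a verifier. An integer score $f$ will reward each correct computation at a predetermined time. A single variant will maximize the scores of all prefixes simultaneously.

*Tableaux.* Take a deterministic one-tape machine deciding $R$. Write its configurations between end markers $\vdash$ and $\dashv$, and let halting configurations be their own successors. A start configuration has the form $\vdash q_0\,a\,\#\,w\,\square\cdots\square\dashv$. Choose $k$ so that every instance of length $m$ with a witness has an accepting tableau with $W_m=(m+2)^k$ rows of width $W_m$. Identify the tableau symbols with the digits $1,\dots,q-1$.

*Cells and Fields.* A *letter* is either *idle* or a pair of digits. Its upper digit is in $\{1,\dots,q-1\}$, and its lower digit is in $\{0,\dots,q-1\}$. Fix a surjection from $\{0,1\}^b$ onto the letters.

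Divide the active groups into consecutive *cells* of $b$ groups each. The choice bits of a cell specify a letter. The data bit of a cell is that of its first group.

The $m$-th *field* consists of cells $W_m^3+1,\dots,W_m^3+W_m^2$. Different fields are separated by at least one cell. Set $e_m=b(W_m^3+W_m^2)$, and choose $c$ accordingly. Let $a_m$ consist of the data bits of cells $3,\dots,m+2$ of the field. If the first $W_m$ upper digits of the field form a start configuration, let $w_m$ be the string $w$ in it. Otherwise, let $w_m$ be empty.

*The Score.* Suppose that a token string ends exactly at the end of cell $j$. Its *current attempt* is the sequence of cells after the last idle one, or all cells if none is idle. Let $z$ and $z'$ be the upper and lower digit strings of the attempt. Call the attempt *well formed* if the following conditions hold.

1. The string $z$ is a nonempty concatenation of configurations.
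2. The first is a start configuration. Its instance is nonempty and agrees with the data bits of the cells in which it is written.
3. Below every configuration but the last, $z'$ contains its successor, of the same width.
4. The last configuration is accepting and has only zeros below it.

A finite automaton can check these conditions. For a well-formed attempt, let $\ell=|z|$. Let $\hat z$ be the first configuration, $W$ its width, and $m$ the length of its instance. Write $[z]$ for the value of $z$ in base $q$, and define

$$E=(W-(m+2)^k)^2+(j-\ell-W^3)^2+(\ell-W^2)^2+\big(q^W[z]-q^\ell[\hat z]-[z']\big)^2 .$$

The score of such a token string is $f=1-E$. All other token strings have score 0.

Suppose that $E=0$. The first three terms say that the attempt occupies exactly the $m$-th field. The last says that $z0^W=\hat z z'$, since these digit strings have the same length and the same value. Thus the lower digit at position $i\le\ell-W$ equals the upper digit at position $i+W$. By induction, each configuration of $z$ is the successor of the preceding one. This proves:

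**(A)** Always $f\le1$. If $f=1$, the token string ends with its $e_m$-th active group for some $m$, and $w_m$ is a witness for $a_m$.

Given $\tau$, define the variant $\tau^*$ as follows. In each complete field whose instance has a witness, write an accepting tableau in the upper digits, with the required lower digits. Make all other cells idle. Then:

**(B)** A prefix of $\tau^*$ has score 1 if it ends with the $e_m$-th active group for some $m$ and $a_m$ has a witness. Every other prefix has score 0.

*The Matrices.* The quantities $j,\ell,W,m,q^W,q^\ell,[z],[\hat z],[z']$ can be maintained while reading tokens. Each token changes them by an integer affine map, selected by a finite control that parses groups and checks conditions 1–4.

Form a row vector $u(\tau)\in\mathbb Z^s$ with one coordinate for each pair consisting of a control state and a monomial in these quantities of degree at most $\deg E$. The coordinate holds the value of the monomial if that state is current, and zero otherwise. Affine substitutions do not increase degree. Hence there are integer matrices $G_\sigma$ and an integer column vector $o$ with

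$$u(\tau\sigma)=u(\tau)G_\sigma,\qquad f(\tau)=u(\tau)\,o .$$

Write $\bar u=(u_1,\dots,u_s,-\sum_iu_i)$. Every vector in $\mathbb R^{s+1}$ has a unique form $y\mathbf 1+\bar u$, where $y$ is the mean of its entries. For an integer $B$, let $M_\sigma$ be the matrix of the map

$$y\mathbf 1+\bar u\ \longmapsto\ (s+1)\Big((By+uG_\sigma o)\,\mathbf 1+\overline{uG_\sigma}\Big).$$

Each entry of $M_\sigma$ equals $B$ plus an integer independent of $B$. Choose $C\ge1$ so that $\|\overline{u(\tau)}\|_\infty\le C^{|\tau|}$ for all nonempty $\tau$. Then choose $B\ge9C^2$ so large that all $M_\sigma$ are positive. Finally, choose an integer $y_0$ that makes $v_0=y_0\mathbf 1+\overline{u(\varepsilon)}$ positive, where $\varepsilon$ is the empty string.

For $|\tau|=t\ge1$, induction gives

$$v_0M_\tau=\big((s+1)B\big)^t\left(\Big(y_0+\sum_{i=1}^tB^{-i}f(\tau_1\dots\tau_i)\Big)\mathbf 1+B^{-t}\,\overline{u(\tau)}\right).\tag{1}$$

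The entries of $B^{-t}\overline{u(\tau)}$ have absolute value at most $B^{-t/2}/3$.

*Summary.* By (A) and (B), each term of the sum in (1) is at least as large for $\tau^*$ as for $\tau$. Under the hypotheses of the theorem, one term with $i\le t/2$ is larger by at least $B^{-t/2}$. Therefore $v_0M_{\tau^*}>v_0M_\tau$ in every entry. The matrices

$$N_\sigma=\begin{pmatrix}0&v_0M_\sigma\\0&M_\sigma\end{pmatrix},$$

of dimension $d=s+2$, have the required properties. □

## 3 Exact Matrix Products from Unknown Weights

The matrices of Theorem 1 must be multiplied exactly, but a topology controls only which entries of a matrix are zero. In this section we show that such control is enough.

Let $K=2d$. We work with row vectors indexed by $K+1$ *positions*: the *registers* $0,\dots,K-1$ and a *bus* $*$. There are five *instructions*, each given by a set of arcs between positions.

| Instruction | Arcs |
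|---|---|
| $\mathsf{rot}$ | $i\to i+1 \pmod K$ for each register, and $*\to *$ |
| $\mathsf{clear}$ | $i\to i$ for each register |
| $\mathsf{copy}$ | $i\to i$ for each register, and $0\to *$ |
| $\mathsf{move}$ | $i\to i$ for each register $i\ne0$, and $0\to *$ |
| $\mathsf{drop}$ | $i\to i$ for each register, and $*\to0$ |

**Definition 2 (Weightings and programs).** *A* weighting *assigns to each instruction $I$ a matrix $T_I$ that is positive on the arcs of $I$ and zero elsewhere. A* program *$\Pi$ is a sequence of instructions, and $T_\Pi$ is the corresponding product.*

For $v\in\mathbb R^d$, let $(v,0)$ denote the vector with $v$ in the first $d$ registers and zeros elsewhere.

**Theorem 2.** *To each nonnegative integer $d\times d$ matrix $N$ one can assign a program $\Pi(N)$ so that the following holds. For every weighting, there are a positive diagonal matrix $\Delta$ and constants $c_N>0$ with*

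$$(v\Delta,0)\,T_{\Pi(N)}=c_N\,(vN\Delta,0)\qquad\text{for all $N$ and all }v\in\mathbb R^d.$$

*The length of $\Pi(N)$ is a multiple of $K$, and $\Pi(N)$ contains an instruction other than $\mathsf{rot}$.*

*Proof.* We may multiply each $T_I$ by a positive number, and conjugate all of them by one positive diagonal matrix. This affects only $c_N$ and $\Delta$. Scale $T_{\mathsf{rot}}$ so that the weights on its $K$-cycle have product 1, and then conjugate so that they all equal 1. Let $\rho$ be the weight of its arc $*\to *$. From now on, we ignore positive constants that multiply the whole vector.

*Undoing Diagonal Weights.* Call a vector *clean* if its bus entry is zero. Call a program *diagonal* if it keeps clean vectors clean and acts on them as a positive diagonal matrix. For such a program $\Pi$, define

$$\Pi^-=\mathsf{rot}\,(\Pi\ \mathsf{rot})^{K-1}.$$

Under $\Pi\,\Pi^-=(\Pi\ \mathsf{rot})^K$, the content of each register visits every register once and returns to its place. It is multiplied by the product of all the diagonal entries, which is the same for every register. Thus $\Pi^-$ acts on clean vectors as the inverse of $\Pi$. Note also that $|\Pi^-|\equiv-|\Pi|\pmod K$.

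*Basic Operations.* We define four programs.

- $\mathsf{CLEAR}=\mathsf{clear}\ \mathsf{clear}^-$. On any vector, it empties the bus and preserves the registers.
- $\mathsf{DROP}=\mathsf{drop}\ \mathsf{drop}^-$. On any vector, it adds $\beta$ times the bus to register 0 and empties the bus, for a constant $\beta>0$. Nothing else changes.
- $\mathsf{COPY}=(\mathsf{copy}\ \mathsf{CLEAR})^-\ \mathsf{copy}$. The program in parentheses is diagonal, and its entries are the loop weights of $\mathsf{copy}$. Hence, on a clean vector, $\mathsf{COPY}$ preserves the registers and puts $\alpha$ times register 0 on the bus, for a constant $\alpha>0$.
- $\mathsf{ERASE}=(\mathsf{move}\ \mathsf{DROP})^-\ \mathsf{move}\ \mathsf{CLEAR}$. The program in parentheses is diagonal, and its entries outside register 0 are the loop weights of $\mathsf{move}$. Hence, on a clean vector, $\mathsf{ERASE}$ sets register 0 to zero and changes nothing else.

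The length of each of these programs is a multiple of $K$.

*Addition.* The program $\mathsf{rot}^{K-i}\ \mathsf{ERASE}\ \mathsf{rot}^i$ erases register $i$. The program

$$\mathsf{ADD}(i,j)=\mathsf{rot}^{K-i}\ \mathsf{COPY}\ \mathsf{rot}^{K+i-j}\ \mathsf{DROP}\ \mathsf{rot}^{j}$$

changes a clean vector $v$ only by adding $\alpha\beta\rho^{K+i-j}v_i$ to $v_j$. In the coordinates $\tilde v_i=\rho^iv_i$, it adds $\kappa\tilde v_i$ to $\tilde v_j$, where $\kappa=\alpha\beta\rho^K$. The constant $\kappa$ is unknown, but it is the same for all $i$ and $j$.

*Multiplication by $N$.* Index $N$ by $0,\dots,d-1$. The program $\Pi(N)$ has four stages:

1. For all $i,j<d$, execute $\mathsf{ADD}(i,d+j)$ exactly $N_{ij}$ times.
2. Erase the first $d$ registers.
3. For all $j<d$, execute $\mathsf{ADD}(d+j,j)$.
4. Erase the last $d$ registers.

In the new coordinates, it sends $(\tilde v,0)$ to $\kappa^2(\tilde vN,0)$. All our changes of coordinates were diagonal and independent of $N$, and together they give $\Delta$. □

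## 4 Average-Case Hardness Proof

### 4.1 The Topology

Fix an NP relation $R$ and its matrices $N_\sigma$. The topology $H_R$ uses the symbols 0 and 1 and the labels white and black. It consists of a calculator, a marker, and a controller.

**The Calculator.** Give the five instructions distinct codes of three labels each. For each position $p$, there is a white *rest state* $p$ that emits only 0. For each arc $p\to p'$ of each instruction $I$, a chain of three new states leads from rest state $p$ to rest state $p'$. These states are labeled by the code of $I$, and each may emit both symbols.

The *label word* of $I$ is white followed by its code. Consider the probability of starting in rest state $p$, emitting $0000$ with this label word, and entering rest state $p'$. Under any parameterization, these probabilities form a weighting $T_I$.

Put $U=(0000)^K$ and $V=(0111)^K$. If either string is labeled by the program $\mathsf{rot}^K$, every register goes once around the cycle. A clean vector is then merely multiplied by a positive constant.

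**The Marker.** The marker is a chain of four white states that emit only 1. Its first state is the start state, and every rest state has a transition to it. Its last state has two transitions. One goes to rest state 0, and the other goes to a controller state called the *hub*.

Before defining the controller, we need a string that the calculator predicts poorly under all parameterizations. We find it by a counting argument from universal coding [18].

**Lemma 1.** *There is a string $Z\in\{U,V\}^*$ such that, under every parameterization and from every calculator state, the probability of emitting $Z$ within the calculator is at most $1/16$.*

*Proof.* Let the calculator have $Q$ states and $A$ allowed transitions and emissions. A *run* is a path in the calculator together with an emitted string. Its probability, given its first state, is a monomial in the parameters.

Classify the runs of length $4Kr$ by their first state and their monomial. There are at most $Q(4Kr+1)^A$ classes. Runs in one class are mutually exclusive and equally likely. Hence, under every parameterization, a run in a class of size $h$ has probability at most $1/h$.

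These upper bounds sum to the number of classes. So for one of the $2^r$ strings in $\{U,V\}^r$, the bounds of its runs sum to at most $Q(4Kr+1)^A2^{-r}$. This is at most $1/16$ for large $r$. □

**The Controller.** Pad the four programs $\Pi(N_\sigma)$ with copies of $\mathsf{rot}^K$ to a common length $L$. A *frame* is one of three strings of equal length:

$$UU\,Z\,0^{4L}\ \ (\text{blank}),\qquad UV\,Z\,0^{4L}\ \ (\text{data }0),\qquad VU\,Z\,0^{4L}\ \ (\text{data }1).$$

The string of token $D_i$ is the data frame $i$. The string of $S_i$ consists of $i$ blank frames. Thus the string of a sequence of tokens records exactly its outline.

We label the string of a token $\sigma$ as follows. The part $0^{4L}$ of its first frame receives the label words of the padded program $\Pi(N_\sigma)$. Everything else receives the label word of $\mathsf{rot}$, repeated.

The controller consists of four cycles, one for each token, that share only the hub. Each state emits a single symbol, and the cycle of $\sigma$ spells out the string and labeling of $\sigma$. The hub is the first state of every cycle, so it is white and emits 0. There are no transitions out of the controller. It therefore generates independent tokens, with positive probabilities $p_\sigma$.

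By Theorem 2, the string and labeling of $\sigma$ act on the rest states of the calculator by

$$(v\Delta,0)\longmapsto c_\sigma\,(vN_\sigma\Delta,0),\tag{2}$$

where $\Delta$ and $c_\sigma>0$ depend on the parameterization.

### 4.2 Planting an Instance

Let $X_n$ denote a random sequence of length $n$ generated by the model.

**Theorem 3.** *For every NP relation $R$, there are a constant $c$ and polynomial-time algorithms* Plant *and* Extract *with the following property. For every parameterization $\theta$ of $H_R$, there are $\gamma>0$ and $n_0$ such that, for all $m\ge1$ and $n\ge\max\{n_0,(m+2)^c\}$:*

1. *If $a\in\{0,1\}^m$ is uniform and independent of $X_n$, the distributions of $\mathrm{Plant}(X_n,a)$ and $X_n$ have total variation distance at most $e^{-\gamma n}$.*
2. *With probability at least $1-e^{-\gamma n}$ over $X_n$, the following holds for every $a\in\{0,1\}^m$ that has a witness. If $\lambda$ is any most probable labeling of $x=\mathrm{Plant}(X_n,a)$, then $\mathrm{Extract}(x,\lambda,m)$ is a witness for $a$.*

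*Proof.* Take $c$ from Theorem 1, so that $e_m\le\sqrt n$. Constants in $\Omega(\cdot)$ may depend on $\theta$, but not on $m$.

Only the marker can emit four consecutive ones, and the states adjacent to it emit zeros. Write a generated sequence as $x=x'y$, where $x'$ ends with the last occurrence of $1111$. Every path emitting $x$ is in the last marker state at the end of $x'$.

*The Algorithms.* Plant cuts $y$ into frames and reads the outline. It exchanges the two data frames in some of the $m$ groups specified by Theorem 1, so that their data bits spell $a$. If $y$ does not have the required form, it returns $x$.

Extract reads the first $e_m$ choice bits from $\lambda$ and returns $w_m$. It recognizes the first frame of a token by the presence of an instruction other than $\mathsf{rot}$.

*Typical Sequences.* Let $F$ be the number of complete frames in $y$. Call a sequence $x$ of positive probability *good* if

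- (a) $|x'|\le n/2$;
- (b) some controller path from the hub emits $y$ and has probability at least $8^{-F}$;
- (c) the $e_m$-th active group ends within the first $F/12$ frames; and
- (d) the last complete data frame has index at least $F/2$.

From any state outside the controller, the hub is reached within five steps with probability bounded away from zero. Hence the model enters the controller within $n/2$ steps, except with probability $e^{-\Omega(n)}$. Condition on such an entry time. Then (a) holds, $F=\Omega(n)$, and the tokens are independent.

There are at most $4^{F+1}$ controller paths of length $|y|$. Those of probability less than $8^{-F}$ have total probability at most $4\cdot2^{-F}$. This bounds the probability that (b) fails.

Groups are independent and identically distributed. Their durations have exponential tails, and each is active with positive probability. By Chernoff bounds, the first $F/12$ frames contain $\Omega(n)$ complete active groups, except with probability $e^{-\Omega(n)}$. This gives (c) for large $n$.

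If (d) fails, the first $F+1$ tokens contain at least $F/6-1$ consecutive spacers. This also has probability $e^{-\Omega(n)}$. Thus $X_n$ is good with probability $1-e^{-\Omega(n)}$.

*The Distribution.* Consider the event that the model enters the controller and completes $e_m$ active groups within $n$ steps. Exchanging $D_0D_1$ and $D_1D_0$ in any one of these groups is a probability-preserving bijection on the runs in this event. Given the event, the $m$ specified data bits are therefore uniform and independent of the rest of the run, as in von Neumann's procedure [20]. Replacing them by $a$ does not change the conditional distribution. The event has probability $1-e^{-\Omega(n)}$, which proves the first claim.

The same exchanges preserve goodness. For the second claim, it is thus enough to consider a good sequence $x$ whose instance $a_m$ has a witness.

*The Optimum Follows the Controller.* Split a labeling as $\lambda'\mu$, with $|\mu|=|y|$. Let $\pi>0$ be the probability of the transition from the marker to the hub. Then

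$$\Pr(x,\lambda'\mu)=\Pr(x',\lambda')\,\Big(\pi P_{\rm con}(y,\mu)+(1-\pi)P_{\rm cal}(y,\mu)\Big),\tag{3}$$

where $P_{\rm con}$ and $P_{\rm cal}$ are probabilities for the model started at the hub and at rest state 0, respectively. In a most probable labeling, $\mu$ maximizes the second factor.

Frames end with 0, and $y$ does not contain $1111$. So a path from rest state 0 that emits $y$ stays in the calculator throughout all complete frames. Each of these frames contains $Z$. By Lemma 1 and the Markov property, $P_{\rm cal}(y,\mu)\le16^{-F}$ for every $\mu$.

By (b), the second factor of (3) can be made at least $\pi8^{-F}$, which exceeds $16^{-F}$ for large $n$. Therefore every most probable labeling has $P_{\rm con}(y,\mu)>0$.

*The Calculator Breaks the Ties.* Fix a most probable labeling. Split $y=y_1y_2$ and $\mu=\mu_1\mu_2$ after the last complete data frame. Every controller path emitting $y$ finishes a token at this point. The pair $(y_1,\mu_1)$ comes from a unique token string $\tau$, because $\mu_1$ shows where tokens begin. Hence

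$$P_{\rm con}(y,\mu)=\Big(\prod_ip_{\tau_i}\Big)P_{\rm con}(y_2,\mu_2).$$

Let $\varphi(p)$ be the probability of emitting $y_2$ with labels $\mu_2$ from rest state $p$. Write $\mathbf e=(1,0,\dots,0)$. By (2),

$$P_{\rm cal}(y,\mu)=\Delta_{00}^{-1}\Big(\prod_ic_{\tau_i}\Big)\,(\mathbf eN_\tau\Delta,0)\,\varphi .$$

We claim that $(v\Delta,0)\varphi>0$ for every nonnegative nonzero $v$. The pair $(y_2,\mu_2)$ is a prefix of the string and labeling of some token string $\tau'$. Since no $N_\sigma$ has a zero row, $vN_{\tau'}\ne0$. By (2), some path starting in the support of $v$ produces that whole string and labeling. In particular, it produces the prefix, which proves the claim.

By (d), $|\tau|\ge F/6$. By (c), the $e_m$-th active group ends within the first $F/12\le|\tau|/2$ tokens.

Suppose that $w_m(\tau)$ is not a witness. Replace $\mu_1$ by the labeling of the variant $\tau^*$ from Theorem 1. Variants emit the same string and contain the same number of tokens of each kind. So $P_{\rm con}$ and $\prod_ic_{\tau_i}$ do not change. By the claim, applied to $v=\mathbf e(N_{\tau^*}-N_\tau)$, the value of $P_{\rm cal}$ strictly increases. This contradicts optimality, so Extract returns a witness. □

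### 4.3 Consequences

We use the standard notion of a randomized heuristic scheme [2].

**Definition 3.** *A problem is* easy on average *for a sequence of distributions if there is a randomized algorithm with the following property. Given $n$, a sample from the $n$-th distribution, and $\delta>0$, it runs in time polynomial in $n$ and $1/\delta$. It errs with probability at most $\delta$, over the sample and its own random choices.*

Impagliazzo and Levin [8] proved the following (see [2] for this formulation). If every language in NP is easy on average for the uniform distributions, then every language in NP is easy on average for all polynomial-time samplable distributions.

**Corollary 1.** *There is a* specific *topology with two labels and two symbols that has the following property. If decoding $X_n$ is easy on average for even one rational parameterization, then every language in NP is easy on average for all polynomial-time samplable distributions.*

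*Proof.* We use a universal relation, as in the theory of average-case completeness [2, 10]. Parse an instance as $a=1^i0\,\langle k\rangle\,y\,z$, where $|y|=k$ and $\langle k\rangle$ is a prefix-free code of length at most $2\log_2k+2$. Let $R(a,w)$ hold if $|w|\le|a|$ and the $i$-th Turing machine accepts $(y,w)$ within $|a|$ steps. The topology is $H_R$.

Suppose that decoding is easy on average for a rational $\theta$. We can sample $X_n$ with exponentially small error. Given a uniform $a\in\{0,1\}^m$ and $\delta'>0$, we plant $a$ in a sample, decode with error bound $\delta'/2$, and apply Extract. By Theorem 3, a value of $n$ polynomial in $m$ and $1/\delta'$ ensures that we miss an existing witness with probability at most $\delta'$.

Now let machine $i$ be the verifier of a language in NP, and let $y\in\{0,1\}^k$ be uniform. Form $a$ as above. Choose $z$ uniformly, with a polynomial length that exceeds the verifier's time bound. Accept $y$ if the procedure finds a valid witness for $a$.

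The instance $a$ is uniform, conditioned on a prefix of probability at least $2^{-i-3}k^{-2}$. So the error probability is at most $2^{i+3}k^2\delta'$, and we can make it at most $\delta$ in polynomial time. The theorem of Impagliazzo and Levin completes the proof. □

Under a cryptographic assumption, decoders fail on almost all sequences. In the next statement, the probabilities may be arbitrary real numbers, and the decoder may depend on them.

**Corollary 2.** *Suppose that one-way functions secure against polynomial-size circuits exist. Then there is a topology with two labels and two symbols such that, for every parameterization, every polynomial-size circuit family finds a most probable labeling of $X_n$ with probability $n^{-\omega(1)}$.*

*Proof.* One-way functions yield universal one-way hash functions [7, 14, 16]. In particular, there are polynomial-time functions $h_s:\{0,1\}^{2k}\to\{0,1\}^k$, with keys $s$ of polynomial length, that have the following property. Given uniform $s$ and $y$, polynomial-size circuits find $y'\ne y$ with $h_s(y')=h_s(y)$ with probability $k^{-\omega(1)}$.

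Let $R$ have instances $a=(s,y)$ and witnesses $y'$. For each $s$, at most $2^k$ strings $y$ have no witness. So at most a fraction $2^{-k}$ of the instances have none.

Suppose that a decoder for some parameterization of $H_R$ succeeds with probability $\epsilon(n)$. Choose the largest $k$ whose instance length $m$ satisfies $(m+2)^c\le n$. Then $k$ and $n$ are polynomially related. By Theorem 3, planting, decoding, and extracting finds a witness with probability at least $\epsilon(n)-2e^{-\gamma n}-2^{-k}$. Fixing the best value of $X_n$ gives a polynomial-size circuit that does at least as well. Hence $\epsilon(n)=n^{-\omega(1)}$. □

## 5 Conclusions and Future Work

We have shown that the hardness of the most probable labeling problem does not depend on adversarial sequences or on tuned probabilities. A fixed topology can make exact decoding of the model's own output hard on average, and no retraining that keeps the pattern of zeros removes the difficulty.

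Some features of the construction are necessary. If every state could emit every symbol, we could give all states the same emission table. The optimal labeling would then depend only on $n$, and a small circuit could output it. If all transitions were allowed, we could make them uniform and label each position separately. So Corollary 2 needs zeros of both kinds. The restriction to exact or nearly exact decoding is also necessary, because of the approximation scheme in [6]. In our model, the competing labelings differ by an exponentially small relative amount.

Three questions remain. First, our topology is not strongly connected. Can a strongly connected topology be hard on its own output for every parameterization? Second, our topology is very large, and the sequence length at which the theorem applies depends on the probabilities. It consists of alternative submodels that each use several labels, an arrangement that [3] singles out as useful in applications. Can a small model of this kind be hard on average? Finally, our proof uses sequences that come exactly from the model. It would be useful to know for which topologies hardness survives both perturbed probabilities and a constant rate of sequencing errors.
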